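# Entropy Accumulation in the LWE Preimage–Equation Protocol: The Optimal First-Order Rate without Quantum Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the protocol of Brakerski, Christiano, Mahadev, Vazirani and Vidick, a classical verifier certifies randomness by challenging a single efficient quantum device to produce either a preimage or an equation. Merkulov and Arnon-Friedman gave an explicit lower bound on the smooth min-entropy of the preimage bits against an unbounded quantum adversary who does not see the device's messages. Their bound is positive only for almost perfect devices, and it requires hardness against quantum advice.

We prove that, in the same setting, a device that wins the two tests with frequencies $\omega_p$ and $\omega_m$ produces $\omega_p\big(1-h(\tfrac{1-\omega_m}{\omega_p})\big)$ bits per preimage round whenever it violates the classical bound $\omega_p+2\omega_m\le2$. The finite-size correction and the dependence on the cryptographic advantage are explicit. The bound holds for every noisy trapdoor claw-free family with an adaptive hardcore bit. For the standard family based on Learning With Errors (LWE), an explicit attack matches it to first order. The reduction is uniform, so no advice is needed when the device and the preparation of its initial state are uniform and efficient. The same asymptotic rate is attained when keys are reused between tests, which gives randomness expansion.

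## I. Introduction

Device-independent (DI) protocols derive security from classical interaction with untrusted equipment. Most of them use two devices that cannot communicate. Brakerski et al. [BCM+21] showed that one device suffices if it is computationally bounded.

In a round of their protocol, the verifier sends the key of a pair of trapdoor claw-free functions and the device returns an image $y$. The verifier then issues one of two challenges. In a *preimage round* the device must return one of the two preimages $(0,x_0)$, $(1,x_1)$ of $y$. In an *equation round* it must return a nontrivial pair $(u,d)$ with $u=d\cdot(x_0\oplus x_1)$. A device holding $|0,x_0\rangle+|1,x_1\rangle$ can answer either challenge. The adaptive hardcore bit property says that an efficient device which outputs a preimage can do essentially no better than guess the equation.

The outcome of a preimage round is the label $0$ or $1$ of the preimage, or the symbol $2$ if the answer is invalid. Let $\hat{\boldsymbol\Pi}$ be the string of outcomes of $n$ rounds. The adversary who built the device keeps a quantum register $E$, has unlimited computing power, and later learns the verifier's coins $\mathbf S$. The images and answers stay with the verifier. The number of private random bits that can be extracted is governed by
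$$H_{\min}^\varepsilon(\hat{\boldsymbol\Pi}|\mathbf SE)_{\rho_{|\Omega}},$$
where $\Omega$ is the event that the verifier accepts. This is the quantity we study.

### I.A. Motivation

Merkulov and Arnon-Friedman [MA23] bounded this entropy by combining an uncertainty relation with the entropy accumulation theorem (EAT) [DFR20]. They left three issues open [MA23, Section IV].

First, their bound tolerates almost no noise. Let $\omega_p$ and $\omega_m$ be the winning probabilities in the preimage and equation tests. The leading factor of their single-round bound is at most
$$\max\{0,\;1-10\sqrt2\,(1-\omega_p)^{1/4}-10\,(1-\omega_m)^{1/2}\}.$$
It vanishes once $1-\omega_p\ge 2.5\cdot10^{-5}$ or $1-\omega_m\ge10^{-2}$.

Second, the EAT needs a bound for every state of the device's memory, including states that cannot be prepared efficiently. Hardness must therefore be assumed against quantum advice, as it is in [BCM+21], and [MA23] asks whether this is necessary. Third, the bound contains an unspecified negligible function, so it cannot be evaluated at a fixed security parameter.

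Related results concern other protocols. Computational Bell inequalities give single-round entropy bounds for tests of CHSH type [MA25], and this approach yields a linear amount of entropy from statistically hiding commitments [MA26]. In both works, accumulation goes through the EAT and hence through arbitrary memory states. Merkulov and Avidan [MAv26] characterize when randomness certification with an inefficient verifier exists. Their result covers uniform adversaries, but it guarantees a noticeable amount of entropy in one execution rather than a rate. Mahadev, Vazirani and Vidick [MVV22] certify many bits per round in a modified protocol, without quantum side information. High rates are also known in the random oracle model [JMR26]. To our knowledge, the rate and the noise threshold of the protocol of [MA23] had not been determined.

### I.B. Main ideas and results

Let $h$ be the binary entropy function and set
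$$
R(\omega_p,\omega_m)=\begin{cases}\omega_p\Big(1-h\Big(\dfrac{1-\omega_m}{\omega_p}\Big)\Big)&\text{if }\omega_p+2\omega_m>2,\\[1mm]0&\text{otherwise.}\end{cases}\tag{1}
$$
Efficient classical devices satisfy $\omega_p+2\omega_m\le2$ up to a negligible term [BCM+21, ZKML+21]. Thus $R$ is positive for every violation of the classical bound.

Suppose that each round is a preimage test with probability $\gamma_p$ and an equation test with probability $\gamma_m$, and that the verifier accepts with thresholds $\omega_p$ and $\omega_m$. Let $p_\Omega$ be the acceptance probability. Our main result, Theorem 14, is
$$
H_{\min}^\varepsilon(\hat{\boldsymbol\Pi}|\mathbf SE)_{\rho_{|\Omega}}\ \ge\ (1-\gamma_m)\,n\,R(\omega_p,\omega_m)-4.4\sqrt{\frac{n\Lambda}{\min\{\gamma_p,\gamma_m\}}},\qquad \Lambda=2\log\frac{8}{\varepsilon p_\Omega}.\tag{2}
$$
The only computational hypothesis is that one explicit algorithm has advantage at most $\varepsilon^2p_\Omega/(4n^2)$ against the adaptive hardcore bit. This algorithm uses the circuits of the device and a single copy of its initial state. If these are uniform and efficient, hardness against uniform algorithms suffices (Corollary 15).

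We complement this bound in three ways.

1. Corollary 16 treats the single-threshold abort rule of [MA23] when at most two thirds of the tests are equation tests. With equally likely tests and overall winning frequency $\omega>3/4$, the rate per preimage round is $1-h(2(1-\omega))$.
2. Theorem 18 shows that the first-order term of (2) is optimal for the LWE family of [BCM+21], for all $\omega_p$ and $\omega_m$. The rate in Corollary 16 is optimal for every family.
3. Theorem 19 gives the same asymptotic rate when each key is used for many rounds, so that the protocol expands randomness.

The proof has two main ideas. The first is to bound the entropy by the disturbance that the preimage measurement causes. The entropy of a projective measurement, given a purifying system, equals the relative entropy between the states before and after it [Col12]. Suppose that $\omega_p=1$. Before the preimage measurement the device passes the equation test with probability $\omega_m$. Afterwards it passes with probability at most about $1/2$, by the hardcore bit property. Data processing then gives $1-h(\omega_m)$, in the manner of [CCYZ12]. Lemma 9 is a Rényi version of this argument in which invalid preimages receive a reduced weight. No reduction to qubits is needed.

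The second idea removes the advice. The hardcore bit advantage obtained from a memory state $\tau$ has the form $\mathrm{Tr}[\tau N]$ for a Hermitian operator $N$. A reduction can rehearse its attack on a key that it generates itself and then rewind, and this gives advantage exactly $\mathrm{Tr}[\tau N^2]$. The states that actually occur in the protocol therefore lie almost entirely in the subspace where $N$ is small. In the analysis we project onto this subspace before every round.

## II. Preliminaries

All Hilbert spaces are finite dimensional. We write $\log$ for the binary logarithm and $\ln$ for the natural one. Negative powers of an operator are taken on its support. Throughout, $s\in(0,1/2]$, $\alpha=1+s$ and $\varepsilon\in(0,1)$. Events that we condition on have positive probability, and $\Lambda\ge6$ is as in (2).

### II.A. Mathematical background

**Lemma 1** (Araki–Lieb–Thirring [Ara90]). *For $X,Y\ge0$, we have $\mathrm{Tr}(YXY)^\alpha\le\mathrm{Tr}[X^\alpha Y^{2\alpha}]$.*

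Let $\tau$ be a state, let $K$ be an operator, and put $G=\tau^{1/2}K^\dagger K\tau^{1/2}$. The operators $XX^\dagger$ and $X^\dagger X$ always have the same nonzero eigenvalues. Together with Lemma 1, this gives
$$
\mathrm{Tr}\big(K\tau^{1/\alpha}K^\dagger\big)^\alpha=\mathrm{Tr}\big(\tau^{-\frac s{2\alpha}}G\,\tau^{-\frac s{2\alpha}}\big)^\alpha\le\mathrm{Tr}\big[G^{1+s}\tau^{-s}\big].\tag{3}
$$
In the canonical purification of $\tau$, the purifying system is in the state $\tau^{T}$. After $K$ is applied to the original system, its unnormalized state is $G^{T}$.

**Lemma 2** (Data processing for the Petz divergence [Tom16, Chapter 4]). *For $\tau,\xi\ge0$ and a projective measurement $\{M_j\}$,*
$$\mathrm{Tr}[\tau^{1-s}\xi^s]\le\sum_j(\mathrm{Tr}\,M_j\tau)^{1-s}(\mathrm{Tr}\,M_j\xi)^s.$$

### II.B. Tools in quantum information theory

The smooth min-entropy is defined with respect to the purified distance. We use the following standard facts.

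**Lemma 3** ([Tom16, Chapters 5 and 6]; see also [DFR20, Appendix B]). *Let $\rho_{OE}$ be a normalized state with $O$ classical.*

1. *For every state $\sigma_E$ whose support contains that of $\rho_E$,*
$$H_{\min}^\varepsilon(O|E)_\rho\ge-\frac1s\log\mathrm{Tr}\big(\sigma_E^{-\frac s{2\alpha}}\rho_{OE}\,\sigma_E^{-\frac s{2\alpha}}\big)^\alpha-\frac1s\log\frac2{\varepsilon^2}.$$
*For $\sigma_E=\rho_E$, the first term tends to $H(O|E)_\rho$ as $s\to0$.*
2. *If $\rho'$ is within purified distance $\varepsilon'$ of $\rho$ and $\varepsilon+\varepsilon'<1$, then $H_{\min}^{\varepsilon+\varepsilon'}(O|E)_{\rho'}\ge H_{\min}^\varepsilon(O|E)_\rho$.*
3. *$H_{\min}^\varepsilon(O|E)_\rho$ is nonnegative and does not decrease under channels on $E$. Discarding $L$ bits of $O$ lowers it by at most $L$.*
4. *For fixed $\varepsilon$, we have $\frac1nH_{\min}^\varepsilon(O^n|E^n)_{\rho^{\otimes n}}\to H(O|E)_\rho$.*

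Conditioning on a classical event of probability $p$ moves a state by at most $\sqrt{1-p}$ in purified distance.

### II.C. Post-quantum cryptography

We list the properties of a noisy trapdoor claw-free (NTCF) family [BCM+21] that we need. The security parameter is $\lambda$, and inputs are identified with bit strings.

**Definition 4** (NTCF family). An efficient classical algorithm $\mathrm{Gen}$ samples a key $k$ and a trapdoor. The key determines a perfect matching of the inputs into *claws* $(x_0,x_1)$, and sets $G_{k,b,x}$ of admissible strings $d$. Let
$$H_k=\{(b,x_b,d,\,d\cdot(x_0\oplus x_1)) : b\in\{0,1\},\ (x_0,x_1)\text{ a claw},\ d\in G_{k,0,x_0}\cap G_{k,1,x_1}\},$$
and let $\bar H_k$ be the same set with the last bit flipped. The following hold.

1. There is an efficient public predicate $\mathrm{Chk}_k(b,x,y)$. For each $b$ and $y$, it accepts at most one $x$.
2. There is a predicate $\mathrm{Eq}_k(y,u,d)$ that is efficient given the trapdoor. It inverts $y$ and checks that $d$ is admissible and $u=d\cdot(x_0\oplus x_1)$. It never accepts both values of $u$. If $\mathrm{Chk}_k(b,x,y)=1$, it accepts exactly when $(b,x,d,u)\in H_k$.
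3. The honest device prepares a control qubit $b$ in the state $|+\rangle$. Controlled on $b$, it efficiently prepares a superposition of pairs $(x,y)$ with $\mathrm{Chk}_k(b,x,y)=1$, and it measures $y$. Measuring $(b,x)$ in the Hadamard basis then gives a pair $(u,d)$ that satisfies $\mathrm{Eq}_k$ except with negligible probability.

**Definition 5** (Adaptive hardcore bit). The *advantage* of an algorithm $\mathcal B$ is $\Pr[\mathcal B(k)\in H_k]-\Pr[\mathcal B(k)\in\bar H_k]$, for $k$ sampled by $\mathrm{Gen}$. The family has the adaptive hardcore bit property against a class of algorithms if each of them has negligible advantage.

The family $\mathcal F_{\rm LWE}$ of [BCM+21, Section 4] has this property under the LWE assumption. That implication involves no advice, and it is used without advice in [MVV22]. We recall the construction in Section III.D.

We allow circuits to toss coins with the biases that appear in the protocols. Approximating these coins with a fixed gate set changes advantages by an exponentially small amount.

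## III. Randomness certification

The following is the interaction analyzed in [MA23].

> **Protocol 1.** The parameters are $n\in\mathbb N$, $\gamma\in(0,1]$ and $\beta\in(0,1)$. Put $\gamma_p=\gamma(1-\beta)$ and $\gamma_m=\gamma\beta$. In each round $i=1,\dots,n$:
>
> 1. The verifier samples a fresh key $k$ with its trapdoor and sends $k$. The device returns $y$.
> 2. The verifier chooses a generation round, a preimage test or an equation test, with probabilities $1-\gamma$, $\gamma_p$ and $\gamma_m$.
> 3. In the first two cases it sends the challenge $0$ and receives $(b,x)$. It sets $\hat\Pi_i=b$ if $\mathrm{Chk}_k(b,x,y)=1$, and $\hat\Pi_i=2$ otherwise. A preimage test fails if $\hat\Pi_i=2$.
> 4. In the third case it sends the challenge $1$, receives $(u,d)$ and sets $\hat\Pi_i=\perp$. The test fails if $\mathrm{Eq}_k(y,u,d)=0$.

Let $F_p$ and $F_m$ be the numbers of failed preimage and equation tests. Given thresholds $\omega_p,\omega_m\in[0,1]$, the verifier accepts if
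$$F_p\le(1-\omega_p)\gamma_pn\quad\text{and}\quad F_m\le(1-\omega_m)\gamma_mn.\tag{4}$$
The rule of [MA23] has one threshold $\omega$. It accepts if
$$\text{at least }\omega\gamma n\text{ tests are passed}.\tag{5}$$
We treat both rules. Write $g=1-\gamma_m$ and $\gamma_*=\min\{\gamma_p,\gamma_m\}\le1/2$.

As in the final theorem of [MA23], we bound the entropy of $\hat{\boldsymbol\Pi}=\hat\Pi_1\cdots\hat\Pi_n$. The side information there consists of $E$, the keys and the round types. Our $\mathbf S$ contains all the verifier's coins, so it also determines the trapdoors.

### III.A. Single-round entropy

#### 1. Devices and attacks

**Definition 6** (Device). A device consists of a memory register $P$, an initial state $\rho_{PE}$, and unitary circuits $U_k$, $U^0$ and $U^1$ on $P$, where $k$ is a classical input. In a round it applies $U_k$, and $y$ is read from designated qubits. On challenge $T$ it applies $U^T$, and the answer is read in the same way. The device is *efficient* if $P$ and the circuits have size polynomial in $\lambda$.

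This loses no generality, since $P$ may contain a round counter, all past messages and all the ancillas needed to defer measurements. We model reading a message as copying it, in the standard basis, to a fresh *record* register that the device never touches.

Fix a key and its trapdoor. Let $V_k:P\to PY$ be the isometry that applies $U_k$ and records $y$. We define the following projectors on $PY$, all block diagonal in $y$.

- For $o\in\{0,1,2\}$, the projector $\Pi_o$ applies $U^0$, projects onto answers that give $\hat\Pi=o$, and undoes $U^0$.
- The projector $M$ applies $U^1$, projects onto answers with $\mathrm{Eq}_k(y,u,d)=1$, and undoes $U^1$.
- The projector $\bar M$ does the same for $\mathrm{Eq}_k(y,1-u,d)=1$.

Since $M+\bar M\le\mathbb 1$,
$$2M-\mathbb 1\le M-\bar M.\tag{6}$$

**Definition 7** (Attack). An attack is a circuit that receives a key $k$ and the register $P$. It outputs either nothing, or a tuple $(b,x,d,u)$ together with a $y$ such that $\mathrm{Chk}_k(b,x,y)=1$. Its *score* is $+1$ if the tuple is in $H_k$, $-1$ if it is in $\bar H_k$, and $0$ otherwise. For a fresh key, the expected score is linear in the state $\tau$ of $P$. It therefore equals $\mathrm{Tr}[\tau N]$ for a Hermitian operator $N$, which we call the *advantage operator*.

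By Definition 4, the score can be computed efficiently from the trapdoor.

The *basic attack*, which is that of [BCM+21, Lemma 7.1], asks the device both challenges. It obtains $y$, applies $U^0$ and measures $(b,x)$. If $\mathrm{Chk}_k$ rejects, it outputs nothing. Otherwise it undoes $U^0$, applies $U^1$ and measures $(u,d)$. A valid $x$ is determined by $b$ and $y$, so the advantage operator is
$$N=\mathbb E_k\,N_k,\qquad N_k=\sum_{b\in\{0,1\}}V_k^\dagger\,\Pi_b(M-\bar M)\Pi_b\,V_k.\tag{7}$$

A small value of $\mathrm{Tr}[\tau N]$ could result from cancellation between large eigenvalues of opposite signs. The next lemma excludes this. It uses one step of the alternating measurements of Marriott and Watrous [MW05]. Studying an adversary through the spectrum of its success operator is an idea familiar from [Zha20].

**Lemma 8** (Squaring). *If an attack has advantage operator $N$, then there is an attack with advantage operator $N^2$. It runs the first attack or its inverse three times and is otherwise uniform and efficient.*

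*Proof.* Let $\mathcal W$ be the following unitary on $P$ and ancillas initialized to $|0\rangle$. It runs $\mathrm{Gen}$ on a uniform superposition of coins, runs the attack coherently on the resulting key, and computes the score with the trapdoor. It then writes a sign on one qubit. The sign is the score if the score is nonzero, and a fair coin otherwise.

Let $Z$ be the $\pm1$ observable of that qubit. The operator $\langle0|\mathcal W^\dagger Z\mathcal W|0\rangle$ has the same expectation as $N$ in every state, so it equals $N$.

The new attack applies $\mathcal W$, measures the sign $a$, applies $\mathcal W^\dagger$, and measures whether the ancillas are all zero. If they are not, it outputs nothing. If they are, the operator applied to $P$ is
$$\langle0|\mathcal W^\dagger\,\tfrac{\mathbb 1+aZ}2\,\mathcal W|0\rangle=\tfrac{\mathbb 1+aN}2.$$
It then runs the first attack on the key that it actually received, and flips $u$ if $a=-1$. This multiplies the score by $a$. The advantage operator is
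$$\sum_{a=\pm1}a\,\frac{\mathbb 1+aN}2\,N\,\frac{\mathbb 1+aN}2=N^2.\qquad\blacksquare$$

#### 2. Conditional entropy bound

For a parameter $z\in(0,1/2)$, put $t_0=2(1-z)$, $t_1=2z$ and
$$
\ell_0=\ln t_0,\quad \ell=\ln\frac{t_0}{t_1},\quad A=t_1^{-s}-t_0^{-s},\quad B=1-t_0^{-s},\quad\kappa=\frac{t_0^{1-s}-t_1^{1-s}}2.
$$
Then $0<\ell_0\le\ell$ and $0\le\kappa\le1$. Since $t_0+t_1=2$, convexity gives $t_0^{-s}+t_1^{-s}\ge2$, that is,
$$A\ge2B>0.\tag{8}$$

The following is the main technical lemma. It makes no computational assumption.

**Lemma 9.** *Let $\{\Pi_0,\Pi_1,\Pi_2\}$ be a projective measurement, $M$ a projector and $\tau$ a state. Define*
$$\Phi_o=\mathrm{Tr}\big(\Pi_o\tau^{1/\alpha}\Pi_o\big)^\alpha,\qquad r=\mathrm{Tr}[\tau(\mathbb 1-M)],\qquad\nu=\sum_{b\in\{0,1\}}\mathrm{Tr}[\Pi_b\tau\Pi_b(2M-\mathbb 1)].$$
*Then*
$$\Phi_0+\Phi_1+(1-B)\Phi_2\le1-(1-s)B+Ar+s\kappa\nu.\tag{9}$$

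*Proof.* Let $p=\mathrm{Tr}[\tau(\Pi_0+\Pi_1)]$ and
$$\xi=\Pi_0\tau\Pi_0+\Pi_1\tau\Pi_1+t_0^{-1}\,\Pi_2\tau\Pi_2.$$

1. Apply (3) with $K=\Pi_o$. With $X=\Pi_o\tau^{1/2}$ we have $G=X^\dagger X$ and $G^{1+s}=X^\dagger(XX^\dagger)^sX$. Hence
$$\Phi_o\le\mathrm{Tr}\big[X\tau^{-s}X^\dagger(XX^\dagger)^s\big]=\mathrm{Tr}\big[\tau^{1-s}(\Pi_o\tau\Pi_o)^s\big].$$
The three blocks of $\xi$ are orthogonal and $1-B=t_0^{-s}$. So the left side of (9) is at most $\mathrm{Tr}[\tau^{1-s}\xi^s]$.

2. Put $\xi_0=\mathrm{Tr}[M\xi]$ and $\xi_1=\mathrm{Tr}[(\mathbb 1-M)\xi]$. By Lemma 2,
$$\mathrm{Tr}[\tau^{1-s}\xi^s]\le(1-r)^{1-s}\xi_0^s+r^{1-s}\xi_1^s.$$
The weighted AM–GM inequality gives $x^{1-s}y^s\le(1-s)\,xt^{-s}+s\,yt^{1-s}$ for $x,y\ge0$ and $t>0$. We use $t=t_0$ in the first term and $t=t_1$ in the second, and obtain
$$\mathrm{Tr}[\tau^{1-s}\xi^s]\le(1-s)(1-B+Ar)+s\,\mathrm{Tr}[\xi C],\qquad C=t_0^{1-s}M+t_1^{1-s}(\mathbb 1-M).$$

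3. By concavity $(t_0^{1-s}+t_1^{1-s})/2\le1$, so $C\le\mathbb 1+\kappa(2M-\mathbb 1)$. Also $C\le t_0\mathbb 1$. Apply the first bound to the first two blocks of $\xi$ and the second bound to the third block. This gives
$$\mathrm{Tr}[\xi C]\le p+\kappa\nu+(1-p)=1+\kappa\nu.$$

The three steps, together with $(1-s)A\le A$, give (9). $\blacksquare$

The right side of (9) is affine in $r$ and in the signed quantity $\nu$. This matters because the hardcore bit property controls $\nu$ only on average over the key.

**Corollary 10.** *In the setting of Lemma 9, let $E$ purify $\tau$, let $\hat\Pi$ be the measurement outcome, and let $p=\Pr[\hat\Pi\ne2]$. Then*
$$\ln2\cdot H(\hat\Pi|E)\ge p\,\ell_0-r\,\ell-(1-2z)\,\nu.$$

*Proof.* Rearranging (9) gives
$$\frac{1-\sum_o\Phi_o}s\ge(1-s-\Phi_2)\frac Bs-r\frac As-\kappa\nu.$$
Let $s\to0$. By the equality in (3) and Lemma 3(1), the left side tends to $\ln2\cdot H(\hat\Pi|E)$. On the right, $\Phi_2\to1-p$, $B/s\to\ell_0$, $A/s\to\ell$ and $\kappa\to1-2z$. $\blacksquare$

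If $\nu\le0$ and $0<r/p<1/2$, the choice $z=r/p$ gives $H(\hat\Pi|E)\ge p(1-h(r/p))$. This is the function in (1).

### III.B. Entropy accumulation

We now prove an accumulation lemma whose single-step hypothesis is needed only for states with a small advantage. It follows a Schatten norm through the protocol, as in [MS17] and [BCM+21]. It weights outcomes as in quantum probability estimation [ZFK20, AHT25].

**Definition 11** (Step). A step consists of a distribution over coins $c$ and, for each $c$, an isometry $\mathsf V_c$ from $P$ to $P$ and a fresh record register. An *output* $o$ and a positive *weight* are specified as functions of $c$ and of the standard basis value of the record. Let $I_{c,o}$ project onto the records with output $o$, and let $W_c$ be the diagonal operator of weights. For a state $\tau$ of $P$ and any auxiliary register, put
$$\Phi(\tau)=\mathbb E_c\sum_o\mathrm{Tr}\big(K_{c,o}\,\tau^{1/\alpha}K_{c,o}^\dagger\big)^\alpha,\qquad K_{c,o}=I_{c,o}\,W_c^{\frac1{2\alpha}}\,\mathsf V_c.$$

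The weight need not be a function of the output. This lets us keep the results of equation tests out of the output at no cost.

**Lemma 12** (Accumulation). *Run $L$ steps with independent coins $\mathbf S$ from the state $\rho_{PE}$. Let $\mathbf O$ be the outputs, and let $\rho_i$ be the state of $P$ after $i$ steps, averaged over the coins. Let $\Omega$ be an event, determined by the coins and records, on which the product of the weights is at least $w>0$. Put $\delta=L^{-1/2}$. Suppose that for some Hermitian operator $N$ on $P$ and some $\Theta>0$:*

1. *$\Phi(\tau)\le\Theta$ for every state $\tau$ with $\mathrm{Tr}[\tau N]\le\delta$;*
2. *$\dfrac1L\displaystyle\sum_{i=0}^{L-1}\mathrm{Tr}[\rho_iN^2]\le\dfrac{\varepsilon^2p_\Omega}{4L^2}$.*

*Then*
$$H_{\min}^\varepsilon(\mathbf O|\mathbf SE)_{\rho_{|\Omega}}\ge\frac{\log w-L\log\Theta-\Lambda}s.$$

*Proof.* By Lemma 3(3), we may assume that $\rho_{PE}$ is the canonical purification $\psi_0$ of $\rho_0$.

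1. *Filtering.* Let $\Gamma$ project onto the eigenspaces of $N$ with eigenvalue at most $\delta$. Then $\mathbb 1-\Gamma\le N^2/\delta^2$. For coins $\mathbf c=(c_1,\dots,c_L)$, define the real and the filtered vectors by
$$\psi_i=\mathsf V_{c_i}\psi_{i-1},\qquad\varphi_i=\mathsf V_{c_i}\Gamma\varphi_{i-1},\qquad\varphi_0=\psi_0.$$
As in the quantum union bound [Sen11], the decomposition
$$\psi_{i-1}-\Gamma\varphi_{i-1}=(\mathbb 1-\Gamma)\psi_{i-1}+\Gamma(\psi_{i-1}-\varphi_{i-1})$$
is orthogonal. By induction and the second hypothesis,
$$\mathbb E_{\mathbf c}\|\psi_L-\varphi_L\|^2\le\sum_{i=0}^{L-1}\mathrm{Tr}[\rho_i(\mathbb 1-\Gamma)]\le\frac{\varepsilon^2p_\Omega}4.$$

2. *Conditioning.* Let $I_{\mathbf c,\Omega}$ project onto the records for which $\Omega$ holds. Put
$$\Psi=\sum_{\mathbf c}\sqrt{\Pr[\mathbf c]}\;|\mathbf c\rangle\otimes I_{\mathbf c,\Omega}\,\psi_L,$$
and define $\tilde\Psi$ in the same way from $\varphi_L$. Then $\|\Psi\|^2=p_\Omega$ and $\|\Psi-\tilde\Psi\|\le\frac\varepsilon2\|\Psi\|$. In particular $\tilde p:=\|\tilde\Psi\|^2\ge p_\Omega/4$.

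   The purified distance between the two normalized vectors is the distance from $\Psi/\|\Psi\|$ to the line spanned by $\tilde\Psi$. It is therefore at most $\varepsilon/2$. Measure the coins and records and keep only $\mathbf{OS}E$. The first vector gives $\rho_{|\Omega}$. The second gives a state $\tilde\rho$ within distance $\varepsilon/2$ of it.

3. *Iterating the single-step bound.* Let $\sigma\ge0$ act on $P$ and the earlier records, with $\Gamma\sigma\Gamma\ne0$. The state $\tau$ proportional to $(\Gamma\sigma\Gamma)^\alpha$ satisfies $\mathrm{Tr}[\tau N]\le\delta$. By the first hypothesis and homogeneity,
$$\mathbb E_c\sum_o\mathrm{Tr}\big(K_{c,o}\Gamma\sigma\Gamma K_{c,o}^\dagger\big)^\alpha\le\Theta\,\mathrm{Tr}(\Gamma\sigma\Gamma)^\alpha\le\Theta\,\mathrm{Tr}\,\sigma^\alpha.$$
This is trivially true also when $\Gamma\sigma\Gamma=0$. Put $K_{\mathbf c,\mathbf o}=K_{c_L,o_L}\Gamma\cdots K_{c_1,o_1}\Gamma$. Applying the inequality $L$ times, starting from the last step, gives
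$$\mathbb E_{\mathbf c}\sum_{\mathbf o}\mathrm{Tr}\big(K_{\mathbf c,\mathbf o}\,\rho_0^{1/\alpha}K_{\mathbf c,\mathbf o}^\dagger\big)^\alpha\le\Theta^L.\tag{10}$$

4. *Passing to the adversary.* Later steps and $\Gamma$ act trivially on earlier records. So $K_{\mathbf c,\mathbf o}\psi_0=I_{\mathbf c,\mathbf o}W_{\mathbf c}^{1/(2\alpha)}\varphi_L$, where $I_{\mathbf c,\mathbf o}$ and $W_{\mathbf c}$ are the tensor products over all steps. These operators and $I_{\mathbf c,\Omega}$ are diagonal, and $I_{\mathbf c,\Omega}\le(W_{\mathbf c}/w)^{1/\alpha}$. Hence the block of $\tilde\rho$ with label $(\mathbf o,\mathbf c)$, as an operator on $E$, is at most
$$\frac{\Pr[\mathbf c]}{\tilde p\,w^{1/\alpha}}\Big(\rho_0^{1/2}K_{\mathbf c,\mathbf o}^\dagger K_{\mathbf c,\mathbf o}\,\rho_0^{1/2}\Big)^T.$$
Take $\sigma_{\mathbf SE}=\sum_{\mathbf c}\Pr[\mathbf c]\,|\mathbf c\rangle\langle\mathbf c|\otimes\rho_0^T$. The map $X\mapsto\mathrm{Tr}X^\alpha$ is monotone on positive operators. So the equality in (3) and the bound (10) give
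$$\mathrm{Tr}\big(\sigma_{\mathbf SE}^{-\frac s{2\alpha}}\,\tilde\rho\;\sigma_{\mathbf SE}^{-\frac s{2\alpha}}\big)^\alpha\le\frac{\Theta^L}{w\,\tilde p^{\,\alpha}}.$$

5. *Smoothing.* Apply Lemma 3(1) to $\tilde\rho$ with parameter $\varepsilon/2$, and then Lemma 3(2). This yields
$$s\,H_{\min}^\varepsilon(\mathbf O|\mathbf SE)_{\rho_{|\Omega}}\ge\log w-L\log\Theta-\alpha\log\frac4{p_\Omega}-\log\frac8{\varepsilon^2}.$$
Since $\alpha\le3/2$, the last two terms together subtract at most $\Lambda$. $\blacksquare$

When $N$ is the advantage operator of an attack, the second hypothesis is a statement about one algorithm. On input $k$, the **reduction** $\mathcal B$ takes a copy of $\rho_P$ and picks $i\in\{0,\dots,L-1\}$ uniformly. It simulates $i$ steps with keys of its own, and then runs the attack of Lemma 8 on $k$. Its advantage is exactly
$$\eta=\frac1L\sum_{i=0}^{L-1}\mathrm{Tr}[\rho_iN^2].\tag{11}$$
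The reduction does not use $E$, does not condition on $\Omega$, and does not implement $\Gamma$.

### III.C. Randomness rates

In this subsection a step is one round of Protocol 1, $L=n$, and $N$ is the operator (7). We write $\eta$ for the advantage (11). We first give a bound with two free parameters, which is the form best suited to numerical evaluation.

**Lemma 13.** *Let $\Omega$ be an event, determined by the coins and messages, on which (4) holds. Assume that $\eta\le\varepsilon^2p_\Omega/(4n^2)$. Let $s$ and $z$ be such that*
$$w_p=1-\frac{gB}{\gamma_p}\qquad\text{and}\qquad w_m=1-\frac{gA}{\gamma_m}$$
*are positive, and put*
$$\Xi=g(1-s)B+\gamma_p(1-\omega_p)\ln w_p+\gamma_m(1-\omega_m)\ln w_m.$$
*Then*
$$H_{\min}^\varepsilon(\hat{\boldsymbol\Pi}|\mathbf SE)_{\rho_{|\Omega}}\ge\frac{n\,\Xi}{s\ln2}-\frac{\sqrt n}{\ln2}-\frac\Lambda s.$$

*Proof.* The output of a step is $\hat\Pi_i$. Its weight is $w_p$ for a failed preimage test, $w_m$ for a failed equation test, and $1$ otherwise. Both $w_p$ and $w_m$ are below $1$, so on $\Omega$ the product of the weights is at least
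$$w=w_p^{(1-\omega_p)\gamma_pn}\,w_m^{(1-\omega_m)\gamma_mn}.\tag{12}$$

Let $\tau$ satisfy $\mathrm{Tr}[\tau N]\le\delta$, and fix a key. Define $\Phi_o$, $r$ and $\nu$ as in Lemma 9 for the state $V_k\tau V_k^\dagger$. The three round types contribute to $\Phi(\tau)$ as follows.

- In a generation round, $K_{c,o}$ is $\Pi_oV_k$ followed by an isometry. The contribution is $\Phi_0+\Phi_1+\Phi_2$.
- In the same way, a preimage test contributes $\Phi_0+\Phi_1+w_p\Phi_2$.
- An equation test has the single output $\perp$. By Lemma 1, it contributes at most $\mathrm{Tr}[W_c\mathsf V_c\tau\mathsf V_c^\dagger]=1-(1-w_m)r$.

We average over the round type, using $\gamma_p(1-w_p)=gB$ and $\gamma_m(1-w_m)=gA$. The result is at most
$$g\big(\Phi_0+\Phi_1+(1-B)\Phi_2\big)+\gamma_m-gAr\ \le\ 1-g(1-s)B+gs\kappa\nu,$$
by Lemma 9. By (6) and (7), $\mathbb E_k\,\nu\le\mathrm{Tr}[\tau N]\le\delta$. Therefore
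$$\Phi(\tau)\le\Theta:=\exp\big(-g(1-s)B+s\delta\big).$$
Lemma 12 now gives the claim. $\blacksquare$

**Theorem 14** (Main theorem). *Run Protocol 1 with any NTCF family and any device. Let $\Omega$ be an event, determined by the coins and messages, on which (4) holds. If the reduction $\mathcal B$ has advantage $\eta\le\varepsilon^2p_\Omega/(4n^2)$, then*
$$H_{\min}^\varepsilon(\hat{\boldsymbol\Pi}|\mathbf SE)_{\rho_{|\Omega}}\ \ge\ g\,n\,R(\omega_p,\omega_m)-4.4\sqrt{\frac{n\Lambda}{\gamma_*}}.$$

*Proof.* Put $\theta=\frac12\sqrt{\Lambda/(n\gamma_*)}$. If $\theta\ge1/2$ or $R=0$, the right side is negative and there is nothing to prove. Otherwise let $z_0=(1-\omega_m)/\omega_p<1/2$. We apply Lemma 13 with
$$s=\theta\gamma_*,\qquad z=\max\Big\{z_0,\ \frac1{1+e^{0.4/\theta}}\Big\}.$$

1. We have $\ell\le0.4/\theta$, so $s\ell\le0.4\gamma_*\le0.2$. Hence
$$A\le e^{s\ell}-1\le s\ell+0.54(s\ell)^2\le1.11\,s\ell<\gamma_*/2.$$
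By (8), both $w_p$ and $w_m$ exceed $1/2$. Also $s\ell_0-(s\ell_0)^2/2\le B\le s\ell_0$.

2. For $0\le x\le1/2$ we have $\ln(1-x)\ge-x-x^2$. Thus
$$\frac\Xi s\ge g\omega_p\frac Bs-B-g(1-\omega_m)\frac As-\frac{B^2+(1-\omega_m)A^2}{s\gamma_*}.$$
Inserting the estimates of step 1 gives
$$\frac\Xi s\ge g\big[\omega_p\ell_0-(1-\omega_m)\ell\big]-s\Big[\ell_0+\frac{\ell_0^2}2+0.54(1-\omega_m)\ell^2\Big]-\theta\big[\ell_0^2+1.24(1-\omega_m)\ell^2\big].$$
Here $\ell_0\le\ln2$, $s\le\theta/2$ and $(1-\omega_m)\ell^2\le z\ln^2z\le4e^{-2}<0.55$. So the last two terms together subtract at most $1.78\,\theta$.

3. Let $D$ denote the binary relative entropy in nats. Then
$$\omega_p\ell_0-(1-\omega_m)\ell=R(\omega_p,\omega_m)\ln2-\omega_pD(z_0\|z).$$
If $z=z_0$, the last term vanishes. Otherwise $z_0<z$, and
$$D(z_0\|z)\le D(0\|z)=\ln(1+e^{-0.4/\theta})\le e^{-0.4/\theta}\le0.92\,\theta.$$

It follows that $\Xi/s\ge gR\ln2-2.7\,\theta$. The bound of Lemma 13 therefore falls short of $gnR$ by at most
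$$\frac{2.7\,\theta n}{\ln2}+\frac{\sqrt n}{\ln2}+\frac\Lambda{\theta\gamma_*}\le(1.95+0.42+2)\sqrt{\frac{n\Lambda}{\gamma_*}},$$
where we used $\Lambda/\gamma_*\ge12$. $\blacksquare$

For an example, take $\gamma=1$, $\beta=1/5$, $\omega_p=\omega_m=0.95$, $\varepsilon=10^{-5}$ and $p_\Omega\ge10^{-5}$. The first-order rate $gR$ is about $0.53$ bits per round, whereas the bound of [MA23] gives nothing for any $n$. For $n=10^4$ and $\eta\le2^{-79}$, Lemma 13 with $s=0.04$ and $z=0.1$ gives $\Xi>0.01245$. This certifies more than $2500$ bits.

**Corollary 15** (No advice). *Suppose that the adaptive hardcore bit property holds against uniform quantum polynomial-time algorithms. Let $n$ be polynomial in $\lambda$. Suppose that the protocol parameters, the circuits of the device and a circuit preparing the marginal $\rho_P$ can be generated in polynomial time. Then there is a negligible $\varepsilon(\lambda)$ such that, for all large $\lambda$ and every extension $\rho_{PE}$, either $p_\Omega<\varepsilon$ or the bound of Theorem 14 holds, with $\Lambda\le6+4\log^2\lambda$.*

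*Proof.* The reduction $\mathcal B$ is uniform and efficient, so $\eta$ is negligible. Take $\varepsilon=\max\{(4n^2\eta)^{1/3},2^{-\log^2\lambda}\}$. If $p_\Omega\ge\varepsilon$, then $\varepsilon^2p_\Omega\ge4n^2\eta$ and $\Lambda\le6+4\log^2\lambda$. $\blacksquare$

If $\rho_P$ is an arbitrary state of polynomial size, the same proof applies under the assumption of [MA23], with one copy of $\rho_P$ as the advice state.

**Corollary 16** (One threshold). *Let $\beta\le2/3$ and $\omega\in[0,1]$, and let $\Omega$ be the event (5). Assume that $\eta\le\varepsilon^2p_\Omega/(32n^2)$. Put $\chi=2\sqrt{\Lambda/(\gamma n)}$ and $z_0=\min\{(1-\omega+\chi)/\beta,\ 1/2\}$. Then*
$$H_{\min}^\varepsilon(\hat{\boldsymbol\Pi}|\mathbf SE)_{\rho_{|\Omega}}\ge g\,n\,\big(1-h(z_0)\big)-4.4\sqrt{\frac{n(\Lambda+4)}{\gamma_*}}.$$

*Proof.* We may assume that $z_0<1/2$, and so $\chi<1$. By the Chernoff bound, the probability of more than $(1+\chi)\gamma n$ tests is at most $e^{-4\Lambda/3}\le\varepsilon^2p_\Omega/4$. Let $\Omega'$ be $\Omega$ with that event removed. Then $p_{\Omega'}\ge p_\Omega/2$, and $\rho_{|\Omega'}$ is within distance $\varepsilon/2$ of $\rho_{|\Omega}$. On $\Omega'$ we have $F_p+F_m\le z_0\gamma_mn$.

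The proof of Theorem 14 uses (4) only through the lower bound (12) on the product of the weights. Since $\gamma_m\le2\gamma_p$, inequality (8) gives $w_m\le w_p$. So on $\Omega'$ this product is at least $w_m^{z_0\gamma_mn}$, which is (12) for $\omega_p=1$ and $\omega_m=1-z_0$.

The bound of Theorem 14 therefore holds for $\Omega'$ with these thresholds and with smoothing parameter $\varepsilon/2$. These changes increase $\Lambda$ by at most $4$. Lemma 3(2) completes the proof. $\blacksquare$

### III.D. Optimality of the rate

The function $R$ suggests a strategy. The device should act quantumly in a fraction $\omega_p$ of the rounds. In the other rounds it should give up the preimage test and win the equation test classically. We first show that the LWE family allows this.

In $\mathcal F_{\rm LWE}$ [BCM+21, Section 4], the inputs are vectors in $\mathbb Z_q^{n_1}$, where $q>4$ is prime and $2^{-n_1/2}$ is negligible. They are encoded coordinatewise by the binary representation $\mathrm{bin}$ of $\{0,\dots,q-1\}$. We need the following features.

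- A key is $(\mathbf A,\mathbf a)$ with $\mathbf a=\mathbf{As}+\mathbf e$, where $\mathbf s$ is uniform in $\{0,1\}^{n_1}$ and $\|\mathbf e\|_\infty\le B_V$.
- $\mathrm{Chk}_k(b,x,y)$ accepts whenever $\|y-\mathbf Ax-b\,\mathbf a\|_\infty\le B_P$, and $B_P\ge2B_V$.
- The claws are the pairs $(x,x-\mathbf s)$.
- A string $d=(d_1,\dots,d_{n_1})$ is in $G_{k,b,x}$ if $d_i\cdot\big(\mathrm{bin}(x_i)\oplus\mathrm{bin}(x_i-(-1)^b)\big)=1$ for some $i$ in the first half of the coordinates (when $b=0$) or in the second half (when $b=1$).

**Lemma 17.** *For $\mathcal F_{\rm LWE}$, there is an efficient deterministic classical strategy that passes the equation test except with negligible probability.*

*Proof.* Since $q-1\ge4$, the strings $\mathrm{bin}(1)$, $\mathrm{bin}(2)$ and $\mathrm{bin}(q-1)$ are linearly independent over $\mathbb F_2$. Choose $d_*$ with inner product $1$ with each of them. The strategy sends $y=2\mathbf a$, and answers with $u=0$ and $d=(d_*,\dots,d_*)$.

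We have $y=\mathbf A(2\mathbf s)+2\mathbf e$. So $\mathrm{Chk}_k(0,2\mathbf s,y)=1$, and the claw of $y$ is $(2\mathbf s,\mathbf s)$. A coordinate with $\mathbf s_i=0$ contributes $0$ to the equation. A coordinate with $\mathbf s_i=1$ contributes $d_*\cdot(\mathrm{bin}(2)\oplus\mathrm{bin}(1))=0$. Hence $u=0$ is correct.

At a coordinate with $\mathbf s_i=0$, both members of the claw are $0$, and $d_*\cdot\mathrm{bin}(q-1)=d_*\cdot\mathrm{bin}(1)=1$. So $d$ is admissible whenever each half of $\mathbf s$ contains a zero. This fails with probability $O(2^{-n_1/2})$. $\blacksquare$

**Theorem 18** (Matching attack). *Fix $\gamma$, $\beta$, $\varepsilon$, the thresholds and a constant $\zeta>0$. Let $n=n(\lambda)\to\infty$ be polynomially bounded. In each of the following cases there is an efficient device, with an efficiently preparable state $\rho_{PE}$, such that $p_\Omega\to1$ and, for large $\lambda$,*
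$$H_{\min}^\varepsilon(\hat{\boldsymbol\Pi}|\mathbf SE)_{\rho_{|\Omega}}\le n\,(gR_*+\zeta).$$

1. *$\Omega$ is the event (4), and either the family is $\mathcal F_{\rm LWE}$ or $\omega_p=1$. Here $R_*=R(\omega_p,\omega_m)$.*
2. *$\Omega$ is the event (5) with $\omega<1$, and the family is arbitrary. Here $R_*=1-h(\min\{(1-\omega)/\beta,1/2\})$.*

*Proof.* Let $p\in[0,1]$ and $z\in[0,1/2]$. Independently for each round, the device and the adversary share a classical flag that is set with probability $p$, and a pair of qubits in the state
$$\sqrt{1-z}\,|+\rangle|0\rangle+\sqrt z\,|-\rangle|1\rangle.$$
If the flag is set, the device acts honestly, with the first of these qubits as its control qubit. If not, it follows Lemma 17 and answers a preimage challenge with an invalid pair.

A phase flip of the control qubit commutes with the honest preparation and flips $u$. So the two tests fail with probabilities $1-p$ and $pz$, the second up to a negligible term.

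In a flagged preimage round, $\hat\Pi_i$ is the standard basis value of the control qubit. Its entropy given the second qubit is $1-h(z)$. In all other rounds, $\hat\Pi_i$ is determined by the flag and the round type. The state of the outcomes, the round types and $E$ is the $n$-th tensor power of a fixed state, and it is independent of the coins of $\mathrm{Gen}$. If $p_\Omega\to1$, conditioning moves this state by $o(1)$. Parts 2 and 4 of Lemma 3 then give
$$H_{\min}^\varepsilon(\hat{\boldsymbol\Pi}|\mathbf SE)_{\rho_{|\Omega}}\le n\,g\,p\,(1-h(z))+o(n).$$

In case 1, start from $p=\omega_p$ and $z=\min\{(1-\omega_m)/\omega_p,1/2\}$, or $z=0$ if $\omega_p=0$. Then $p(1-h(z))=R_*$. After an arbitrarily small perturbation, each of $1-p$ and $pz$ is either zero or strictly below the value allowed by (4). The rounds are independent, so Hoeffding's inequality gives $p_\Omega\to1$. When the allowed value is zero, we use a union bound instead. If $\omega_p=1$, then $p=1$ and Lemma 17 is not needed.

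In case 2, take $p=1$ and $z$ slightly below $\min\{(1-\omega)/\beta,1/2\}$. A test is passed with probability $1-\beta z>\omega$, up to a negligible term, so again $p_\Omega\to1$. $\blacksquare$

The adversary in this proof makes no use of the trapdoors. The upper bound therefore also holds for the side information considered in [MA23].

### III.E. Reusing keys

Protocol 1 samples a key in every round, so it consumes more randomness than it certifies. To obtain expansion, [BCM+21] changes the key only after a test. The memory of the device then depends on the current key, and the analysis above does not apply directly. We group the rounds into epochs of truncated geometric length, a technique from [AFRV19].

> **Protocol 2.** The parameters are integers $L\ge1$ and $n_0\ge2$, and thresholds $v>0$ and $z\in(0,1/2)$. In each of $L$ epochs:
>
> 1. The verifier samples one key, which it uses in all rounds of the epoch.
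> 2. Each round is an equation round with probability $1/n_0$, and a preimage round otherwise. Rounds are played as in Protocol 1.
> 3. The epoch ends after its first equation round, or after $n_0$ rounds.
>
> The verifier accepts if at least $v$ preimages are valid and at most $zv/(n_0-1)$ equation rounds fail.

Let $J\in\{1,\dots,n_0,\infty\}$ be the position of the equation round in an epoch. For $j\le n_0$,
$$\Pr[J>j]=(n_0-1)\Pr[J=j].\tag{13}$$

Consider the attack that samples $J$ and outputs nothing if $J=\infty$. Otherwise it plays $J-1$ preimage rounds with the given key and then runs the basic attack. Let $N'$ be its advantage operator. Let $\eta'$ be the advantage (11) of the corresponding reduction, with epochs as steps. If $L$ and $n_0$ are polynomial, then $\eta'$ is negligible under the hypotheses of Corollary 15.

**Theorem 19.** *Let $\Omega$ be the event that Protocol 2 accepts, and let $\hat{\boldsymbol\Pi}$ be the outcomes of its preimage rounds. If $\eta'\le\varepsilon^2p_\Omega/(4L^2)$, then*
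$$H_{\min}^\varepsilon(\hat{\boldsymbol\Pi}|\mathbf SE)_{\rho_{|\Omega}}\ge v\,\big(1-h(z)\big)-L-4n_0\Big(2+\ln\frac{1-z}z\Big)\sqrt{L\Lambda}.$$

*Proof.* Put $\Delta=n_0(2+\ell)$. Acceptance is possible only if $v\le n_0L$, so the claim is trivial when $\Lambda>L$. Otherwise take $s=\sqrt{\Lambda/L}/(2\Delta)$, so that $s\Delta\le1/2$.

A step is an epoch, with its record padded to a fixed length. Its coins $S$ are $J$ and the coins of $\mathrm{Gen}$. Its output $O$ consists of the preimage outcomes and a bit that indicates a failed equation round. Given the coins, $O$ takes at most $3^{n_0}$ values. The weight is $e^{sf}$, where
$$f=\ell_0\cdot\#\{\text{valid preimages}\}-(n_0-1)\,\ell\cdot\mathbf 1[\text{the equation round fails}].$$
Then $|f|\le n_0\ell$. On $\Omega$, the sum of $f$ over all epochs is at least $v(\ell_0-z\ell)=v(1-h(z))\ln2$.

Let $\tau$ satisfy $\mathrm{Tr}[\tau N']\le\delta=L^{-1/2}$, and let $E'$ purify it. We bound $\Phi(\tau)$.

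1. *The entropy of an epoch.* Let $\tau_{k,j}$ be the state of $PY$ after $j-1$ preimage rounds with key $k$ and one more application of $V_k$. Let $p_{k,j}$, $r_{k,j}$ and $\nu_{k,j}$ be its parameters in Corollary 10. The earlier outcomes and $E'$ can be obtained from a system that purifies $\tau_{k,j}$. So the chain rule, data processing and Corollary 10 give
$$\ln2\cdot H(O|SE')\ge\mathbb E_k\sum_{j=1}^{n_0}\Pr[J>j]\,\big(p_{k,j}\ell_0-r_{k,j}\ell-(1-2z)\nu_{k,j}\big).$$
By (13), the terms in $p_{k,j}$ and $r_{k,j}$ add up to $\mathbb Ef$. By (6),
$$\mathbb E_k\sum_{j=1}^{n_0}\Pr[J=j]\,\nu_{k,j}\le\mathrm{Tr}[\tau N']\le\delta.$$
Using (13) once more, we get $\ln2\cdot H(O|SE')\ge\mathbb Ef-n_0\delta$.

2. *A classical representation.* We use the distributions of Nussbaum and Szkoła [NS09]. Put $G_{c,o}=\tau^{1/2}\mathsf V_c^\dagger I_{c,o}\mathsf V_c\tau^{1/2}$, so that $\sum_oG_{c,o}=\tau$. Take spectral decompositions $G_{c,o}=\sum_ia_i|u_i\rangle\langle u_i|$ and $\tau=\sum_jb_j|v_j\rangle\langle v_j|$ with positive eigenvalues. Draw $(c,o,i,j)$ with probability $\Pr[c]\,a_i|\langle u_i|v_j\rangle|^2$, and put $Z=\ln(b_j/a_i)$. The pair $(c,o)$ has its true distribution, and
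$$\mathbb EZ=\ln2\cdot H(O|SE'),\qquad\mathbb Ee^{Z}\le3^{n_0},\qquad\mathbb Ee^{-Z}=\mathbb E_c\sum_o\mathrm{Tr}[G_{c,o}^2\tau^{-1}]\le1.$$
The middle bound holds because, for fixed $c$, each $o$ contributes at most $\mathrm{Tr}\,\tau=1$. The last bound holds because $G_{c,o}\le\tau$.

   Put $X=f-Z$. The weight is a function of the output, so (3) gives $\Phi(\tau)\le\mathbb Ee^{sX}$. Moreover,
$$\mathbb EX\le n_0\delta,\qquad\mathbb Ee^{|X|}\le e^{n_0\ell}(3^{n_0}+1)\le e^\Delta.$$

3. *The moment bound.* Jensen's inequality gives $\mathbb Ee^{|X|/\Delta}\le e$. For $0\le a\le1$, the power series shows that $e^{ax}\le1+ax+a^2(e^{|x|}-1)$. With $a=s\Delta$ and $x=X/\Delta$, we obtain
$$\Phi(\tau)\le1+s\,\mathbb EX+2s^2\Delta^2\le\Theta:=\exp\big(sn_0\delta+2s^2\Delta^2\big).$$

Lemma 12 now gives
$$H_{\min}^\varepsilon(\mathbf O|\mathbf SE)_{\rho_{|\Omega}}\ge v(1-h(z))-\frac{n_0\sqrt L+\Delta\sqrt{L\Lambda}}{\ln2}-2\Delta\sqrt{L\Lambda}\ \ge\ v(1-h(z))-4\Delta\sqrt{L\Lambda},$$
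where we used $n_0\le\Delta/2$ and $\Lambda\ge6$. Discarding the $L$ failure bits costs at most $L$, by Lemma 3(3). $\blacksquare$

To interpret the bound, consider a device that acts independently in each round, with winning probabilities that satisfy $\omega_p+2\omega_m>2$. The expected number of preimage rounds is $\bar n=L(n_0-1)\Pr[J\le n_0]=\Theta(n_0L)$. Take $v$ slightly below $\omega_p\bar n$, and $zv$ slightly above $(1-\omega_m)\bar n$. By (13) and Hoeffding's inequality, the device is accepted with probability $1-e^{-\Omega(L)}$.

As $n_0$ and $L/\Lambda$ grow, the certified entropy per preimage round comes arbitrarily close to $R(\omega_p,\omega_m)$. The verifier samples only $L$ keys and $L$ values of $J$. With $L=\lambda$ and $n_0$ a large polynomial, the entropy of its coins is bounded by a fixed polynomial in $\lambda$, while the certified entropy exceeds any prescribed polynomial.

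## IV. Conclusion and outlook

We have determined the first-order entropy rate of the preimage bits in the LWE protocol of [BCM+21, MA23]. The rate is positive exactly when the classical bound is violated. The lower bound holds for every NTCF family, has an explicit finite-size correction, and rests on the advantage of a single explicit algorithm. For this protocol, these results answer the questions of [MA23] about the rate, the advice states and the unspecified negligible function.

Several questions remain.

1. We did not optimize the second-order term, and we do not know whether the factor $n^2$ in the condition on $\eta$ is necessary.
2. Theorem 18 bounds only the entropy of $\hat{\boldsymbol\Pi}$. The images and full preimages may contain much more. Can the many-bit guarantee of [MVV22] be proved against quantum side information with a uniform reduction?
3. Lemmas 8 and 12 use little beyond the ability to generate and score instances efficiently. They may remove the advice from other protocols with efficient verification, such as those of [MA25]. When verification is inefficient, as in [MAv26], the rehearsal in Lemma 8 is not available.
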